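# How Many Hats Does It Take? Lower Bounds for the Case Against "Security by Obscurity"

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Park recently proved that, in an entry game played by good and bad hackers, every open system is more secure than every closed one once there are enough hackers. Their estimates of "enough," computed for one closed system and fairly similar skills, are mostly in the tens. We ask how small the number can be made in general. Let $\gamma$ be the ratio of the highest skill weight to the lowest, and take the exponential motivation distributions used in their estimates. We prove that $(2+o(1))^\gamma$ hackers suffice in every market, and that the base 2 cannot be improved. For every $\rho<2$ there is a market with two closed systems in which, for all large $\gamma$, some population of more than $\rho^\gamma$ hackers makes a closed system strictly *more* secure than its open twin in every equilibrium. With a single closed system, the number needed is instead bounded independently of skills, and we find its worst-case value asymptotically as the cost of examination grows. For that case we also identify the critical rate to which their tail assumption on motivations can be relaxed.

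## 1 Introduction

> "Given enough eyeballs, all bugs are shallow." [14]

Arguments for open systems tend to rest on a crowd, and they seldom say how large it has to be. Park and Park [13] give one such argument a precise form. Hackers, or "hats," choose which system to examine. Closed systems cost more to examine, so they attract the hats with the most to gain, and those hats tend to be bad. Park and Park prove that when the expected number $\lambda$ of hats exceeds a threshold $\lambda_*$, every open system is more likely than every closed system to have its vulnerability found first by a good hat, and less likely by a bad one.

The practical force of this theorem depends on $\lambda_*$. For one open and one closed system, with skill ratio $\gamma\le5$, they compute upper bounds between 6 and 4,303 [13, Table 1]. Their main theorem, however, covers any number of systems and any $\gamma$. Following the constants through its proof gives a bound that is doubly exponential in $\gamma$ when motivations are exponential. They give no lower bound.

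*Could the small numbers be the truth in general?* We show that they cannot. A second closed system changes the problem.

*Our contributions.* We keep the model of [13] unchanged, including free entry to open systems and a skill distribution common to good and bad hats. As in their estimates, $\lambda_*(\gamma)$ denotes a threshold that works for all skill distributions of ratio $\gamma$. Write $\bar H(z)$ for the probability that a hat's motivation exceeds $z$.

Our main result (Theorem 1) bounds $\lambda_*(\gamma)$ on both sides, for large $\gamma$, by multiples of $\gamma/\bar H(\theta\gamma)$. Suppose the bad-to-good likelihood ratio of motivations is strictly increasing and crosses 1 at $z_0$. Then the upper bound holds in every market for every $\theta>z_0$, and the lower bound holds in a suitable market for every $\theta<z_0$. For all the distributions used in [13, Table 1], this makes the optimal base of the exponential exactly 2. In the lower bound, every closed system except the costliest is safer than the open system, by a margin that does not shrink with $\gamma$. In one explicit instance, with $\gamma=100$ and low examination costs, the conclusion of [13] is reversed with ten billion hats.

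Two further results concern a single closed system. There the threshold is bounded uniformly over skill distributions. For regular motivation distributions we bracket its worst case by an explicit integral, which is asymptotically exact for the distributions of [13] as the cost grows (Theorem 2). Their tail assumption can also be weakened to a gap that decays exponentially, up to a critical rate and no further (Theorem 3).

The lower bound comes from the way skill and motivation trade off. A thousand experts can dominate the closed systems and deter nearly all novices from them, while being lost in the crowd at the open system. The most motivated experts go to the most heavily closed system. A mildly closed system is left with moderately motivated experts, who are disproportionately good. Novices disturb this arrangement only once enough of them have about $\gamma$ times an expert's motivation.

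*Roadmap.* Section 2 discusses earlier work, Section 3 describes the model, and Section 4 collects preliminaries. Section 5 analyzes a population with two skill levels. Sections 6 and 7 treat many closed systems and one closed system, respectively. Section 8 lists open directions.

## 2 Related Work

The closest work is [13], from which we take the model, the existence of equilibrium, and the selection inequality for open systems. We know of no earlier lower bound on its population threshold. Anderson [1] compares open and closed systems through reliability growth. Gal-Or, Hydari and Telang [6] study races between white and black hats under bug bounties. Neither studies this threshold.

The idea that strong contestants discourage weak ones is familiar; see Brown [3] for tournaments and Gersbach, Mamageishvili and Pitsuwan [7] for bug searches. Self-selection among parallel contests is studied in [4, 5]. Our proof of Theorem 2 uses a Poisson form of the feasibility inequalities of Border [2], read as a majorization relation as in Kleiner, Moldovanu and Strack [9]. The comparison argument in Lemma 2 is of the kind used for markets with gross substitutes.

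Empirically, the number of disclosures per hacker can be long-tailed [15]. Such counts do not measure $\gamma$, but they give a reason to ask what happens when it is large.

## 3 Overview of the Model

*The Systems.* A *market* is a finite set of systems $\mathcal T$ with distinct pairs $(V_{\mathcal T},k_{\mathcal T})$ of value $V_{\mathcal T}>0$ and cost $k_{\mathcal T}\ge0$. A system is *open* if its cost is zero and *closed* otherwise, and both kinds are present. We write $V=\sum_{\mathcal T}V_{\mathcal T}$ and, for closed $\mathcal C$, $\kappa_{\mathcal C}=k_{\mathcal C}/V_{\mathcal C}$. The *size* of the market is $N=V/\min_{\mathcal C}k_{\mathcal C}$.

*The Hats.* The number of hats is Poisson with mean $\lambda$. Each is independently bad ($\mathsf B$) with probability $\beta\in(0,1)$ and otherwise good ($\mathsf G$). A hat of ethical type $\mathsf e$ has a motivation $z\sim H_{\mathsf e}$, with density $h_{\mathsf e}$ and support $\mathbb R_+$. Let $H=\beta H_{\mathsf B}+(1-\beta)H_{\mathsf G}$, and let bars denote survival functions. We always assume
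$$H_{\mathsf B}(z)<H_{\mathsf G}(z)\quad\text{for all }z>0. \tag{1}$$
The *tail condition* of [13], which we assume only where stated, is
$$h_{\mathsf G}(z)\le\chi\, h_{\mathsf B}(z)\quad\text{for all }z\ge\hat z,\text{ for some }\chi\in(0,1)\text{ and }\hat z>0. \tag{2}$$

Skill matters only through a weight $w\sim\mu$, independent of ethical type and motivation. We scale weights to lie in $[1/\gamma,1]$. We call $\mu$ *admissible of ratio $\gamma$* if it is atomless with support $[1/\gamma,1]$. These are exactly the weight distributions allowed in [13].

*The Game.* Each hat privately learns its own type and targets at most one system, paying its cost. One of the hats targeting $\mathcal T$ wins it, with probability proportional to weight, and receives $zV_{\mathcal T}$. "Equilibrium" means symmetric Bayesian Nash equilibrium, as is standard in Poisson games [12].

*When Is One System More Secure?* Let $\mathsf{Win}^{\mathsf e}_{\mathcal T}$ be the probability that an $\mathsf e$-hat wins $\mathcal T$, and let $\mathsf{Win}_{\mathcal T}$ be the probability that anyone does. We say that $\mathcal T$ *beats* $\mathcal T'$ if both have a winner with positive probability and
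$$\mathsf{Win}^{\mathsf G}_{\mathcal T}>\mathsf{Win}^{\mathsf G}_{\mathcal T'},\qquad \mathsf{Win}^{\mathsf B}_{\mathcal T}<\mathsf{Win}^{\mathsf B}_{\mathcal T'},\qquad \frac{\mathsf{Win}^{\mathsf G}_{\mathcal T}}{\mathsf{Win}_{\mathcal T}}>\frac{\mathsf{Win}^{\mathsf G}_{\mathcal T'}}{\mathsf{Win}_{\mathcal T'}}.$$
Parts (b)–(d) of [13, Theorem 2] say that, under (2), every open system beats every closed system for large $\lambda$.

*How Many Hats Are Needed?* Fix the market and the motivations. Let $\lambda_*(\gamma)$ be the supremum of those $\lambda$ for which, for some admissible $\mu$ of ratio $\gamma$ and some equilibrium, some open system fails to beat some closed system. Put $\lambda_*(\infty)=\sup_\gamma\lambda_*(\gamma)$.

*The Exponential Family.* The estimates in [13, Appendix E] use
$$\bar H_{\mathsf B}(z)=e^{-z/2},\qquad \bar H_{\mathsf G}(z)=\tau e^{-z/2}+(1-\tau)e^{-z},\qquad 0\le\tau<1. \tag{3}$$
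With $d=(1-\beta)(1-\tau)$, we have $\bar H(z)=(1-d)e^{-z/2}+de^{-z}$.

## 4 Notation and Preliminaries

Given a strategy, the weights of the hats targeting $\mathcal T$ form a Poisson process with some intensity $\nu_{\mathcal T}$. Let $m_{\mathcal T}$ be the mean number of these hats, $W_{\mathcal T}$ their total weight, and $M_{\mathcal T}=\mathbb E W_{\mathcal T}$. Then $\mathsf{Win}_{\mathcal T}=1-e^{-m_{\mathcal T}}$.

A hat of weight $w$ who targets $\mathcal T$ wins with probability $P_{\mathcal T}(w)=\mathbb E[w/(w+W_{\mathcal T})]$. Its payoff is $zA_{\mathcal T}(w)-k_{\mathcal T}$, where $A_{\mathcal T}=V_{\mathcal T}P_{\mathcal T}$. Open systems give positive payoffs, so in equilibrium almost every hat targets something.

By the Mecke equation [10, Theorem 4.1], the probability that the winner of $\mathcal T$ belongs to a given set of types is the integral of $P_{\mathcal T}$ against the intensity of those types at $\mathcal T$. We use this throughout. We also have
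$$\max\Big\{e^{-m_{\mathcal T}},\ \frac{w}{w+M_{\mathcal T}},\ wP_{\mathcal T}(1)\Big\}\le P_{\mathcal T}(w)\le P_{\mathcal T}(1)\le\frac1{M_{\mathcal T}}. \tag{4}$$
The three lower bounds come from the event of having no rival, from Jensen's inequality, and from $w\le1$. The last bound follows from $M_{\mathcal T}P_{\mathcal T}(1)\le\int P_{\mathcal T}\,d\nu_{\mathcal T}\le1$.

For admissible $\mu$ we use three facts from [13, Theorem 2 and Appendix C]. An equilibrium exists. In every equilibrium, almost every $(w,z)$ has a unique optimal target, which does not depend on ethical type. And every open $\mathcal O$ satisfies
$$\mathsf{Win}^{\mathsf B}_{\mathcal O}\le\beta\,\mathsf{Win}_{\mathcal O}. \tag{5}$$

**Observation 1.** *If $\mathsf{Win}^{\mathsf G}_{\mathcal C}+\mathsf{Win}^{\mathsf B}_{\mathcal O}>1$, then $\mathcal C$ beats $\mathcal O$.*

Indeed, $\mathsf{Win}^{\mathsf G}_{\mathcal C}>1-\mathsf{Win}^{\mathsf B}_{\mathcal O}\ge\mathsf{Win}^{\mathsf G}_{\mathcal O}/\mathsf{Win}_{\mathcal O}\ge\mathsf{Win}^{\mathsf G}_{\mathcal O}$, and $\mathsf{Win}^{\mathsf B}_{\mathcal O}>1-\mathsf{Win}^{\mathsf G}_{\mathcal C}\ge\mathsf{Win}^{\mathsf B}_{\mathcal C}$.

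Our upper bounds use the fact that the hats together cannot win more than $V$. Define $\psi(t)=\int(1/t-1/z)^+\,dH(z)$. This function is positive and strictly decreasing, and
$$\psi(t)\ge\bar H(t')\,(1/t-1/t')\quad\text{for }t'>t. \tag{6}$$

**Lemma 1.** *Fix an equilibrium, a closed system $\mathcal C$, and $t>0$. If $\lambda>V/(k_{\mathcal C}\psi(t))$, then $e^{-m_{\mathcal C}}<\kappa_{\mathcal C}/t$ and every hat targeting $\mathcal C$ has $z>t/\gamma$. Moreover, for every $\lambda$, each open $\mathcal O$ has $e^{-m_{\mathcal O}}\le V/(\lambda V_{\mathcal O})$.*

*Proof.* Let $A^*$ denote $A_{\mathcal T}(w)$ for a random hat and the system it targets. Then $\lambda\,\mathbb EA^*=\sum_{\mathcal T}V_{\mathcal T}\mathsf{Win}_{\mathcal T}\le V$.

Put $t_0=k_{\mathcal C}/A_{\mathcal C}(1/\gamma)$. Every hat could target $\mathcal C$, so $zA^*\ge zk_{\mathcal C}/t_0-k_{\mathcal C}$. Hence $\lambda k_{\mathcal C}\psi(t_0)\le V$, which forces $t_0>t$. By (4), $e^{-m_{\mathcal C}}\le P_{\mathcal C}(1/\gamma)=\kappa_{\mathcal C}/t_0$, and $A_{\mathcal C}(w)\le\gamma k_{\mathcal C}/t_0$ for all $w$. A hat targeting $\mathcal C$ has $zA_{\mathcal C}(w)\ge k_{\mathcal C}$, so $z\ge t_0/\gamma$.

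Finally, every hat could target $\mathcal O$, so $A^*\ge V_{\mathcal O}e^{-m_{\mathcal O}}$. ∎

## 5 Simple Population: Experts and Novices

We begin with two skill levels. There are on average $n$ *experts* of weight 1 and $\lambda-n$ *novices* of weight $1/\gamma$. This distribution is not admissible, but Appendix A shows that our conclusions survive smoothing.

Fix $J\ge2$ and $0=a_0<a_1<\dots<a_J<a_{J+1}=\infty$, and put $p_j=H(a_{j+1})-H(a_j)$. The market $\mathcal M_n$ has closed systems $\mathcal C_1,\dots,\mathcal C_J$ with
$$k_j=a_1+\dots+a_j,\qquad V_j=jnp_j.$$
It also has one open system $\mathcal O$, indexed by $0$, with $V_0=V_1$. Thus $\mathcal O$ and $\mathcal C_1$ are twins that differ only in cost. Let $\underline\kappa=\min_{j\ge1}k_j/V_j$, and let $\pi(a,b)$ be the probability that a hat with $a<z<b$ is bad.

**Lemma 2.** *Let $Y>0$ and $0<\varepsilon<1/2$. Suppose that $a_j(1+2\varepsilon)<a_{j+1}(1-2\varepsilon)$ for $1\le j<J$, and that*
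$$\max_{j\ge1}\frac{j(Y+1)}{np_j}\le\varepsilon,\qquad \gamma V_0\le\varepsilon\lambda H(\underline\kappa),\qquad \lambda\bar H\Big(\frac{\gamma a_1Y}{(Y+1)(1+\varepsilon)}\Big)\le Y\gamma. \tag{7}$$
*Then every equilibrium has cutoffs $a_j'\in[a_j/(1+2\varepsilon),\,a_j/(1-2\varepsilon)]$, for $1\le j\le J$, such that*
$$\mathsf{Win}^{\mathsf G}_{\mathcal C_j}\ge(1-2\varepsilon)\big(1-\pi(a_j',a_{j+1}')\big)\quad(1\le j<J),\qquad \mathsf{Win}^{\mathsf B}_{\mathcal O}\ge\frac{\beta(\lambda-n)-JY\gamma}{1+\lambda+\gamma n}.$$

*Proof.* Let $x_j$ and $y_j$ be the mean numbers of experts and novices at system $j$, so that $M_j=x_j+y_j/\gamma$. Write $A_j$ for $A_j(1)$. We will show that $|A_j-j|\le\varepsilon$ for all $j$. Note that when $z\in(a_j,a_{j+1})$, the quantity $zi-k_i$ is uniquely maximized at $i=j$, because its increments are $z-a_i$.

*1. Upper bounds on $A_j$.* All hats with $z<\underline\kappa$ target $\mathcal O$. So $M_0\ge\lambda H(\underline\kappa)/\gamma$, and (4) and (7) give $A_0\le\varepsilon$.

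Suppose that $S=\{j:A_j>j+\varepsilon\}$ is nonempty. If $j\in S$, $i\notin S$ and $z\in(a_j,a_{j+1})$, then
$$zA_j-k_j>z(j+\varepsilon)-k_j>z(i+\varepsilon)-k_i\ge zA_i-k_i.$$
All experts with such motivations therefore target systems in $S$, and $\sum_Sx_j\ge n\sum_Sp_j$. But (4) gives $x_j\le M_j\le V_j/A_j<np_j$ for each $j\in S$, a contradiction.

*2. Few novices target closed systems.* Fix $j\ge1$. By (4), $1\le(1+M_j)P_j(1)$. Hence
$$y_jP_j(1/\gamma)\le1-x_jP_j(1)\le(1+y_j/\gamma)P_j(1). \tag{8}$$
Suppose that $y_j>Y\gamma$. Then $P_j(1/\gamma)\le(1+1/Y)P_j(1)/\gamma$. Since $k_j\ge ja_1$ and $A_j\le j(1+\varepsilon)$, a novice who targets $\mathcal C_j$ must have
$$z\ge\frac{\gamma k_j}{(1+1/Y)A_j}\ge\frac{\gamma a_1Y}{(Y+1)(1+\varepsilon)}.$$
By (7) there are at most $Y\gamma$ such novices on average, a contradiction. So $y_j\le Y\gamma$.

*3. Lower bounds on $A_j$.* Suppose that $S=\{j:A_j<j-\varepsilon\}$ is nonempty, and note that $0\notin S$. As in Step 1, an expert with $z\in(a_i,a_{i+1})$ and $i\notin S$ strictly prefers system $i$ to every system in $S$. Thus $\sum_Sx_j\le n\sum_Sp_j$, and some $j\in S$ has $x_j\le np_j$. For this $j$, Step 2, (4) and (7) give
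$$A_j\ge\frac{jnp_j}{1+Y+np_j}\ge j-\frac{j(Y+1)}{np_j}\ge j-\varepsilon,$$
a contradiction.

*4. Who wins.* An expert prefers system $j$ to system $j-1$ exactly when $z$ exceeds $a_j'=a_j/(A_j-A_{j-1})$. These cutoffs lie in the stated intervals, so they are increasing. For $1\le j<J$, the experts at $\mathcal C_j$ are therefore those with $a_j'<z<a_{j+1}'$, and they all have the same chance of winning. By (8) and (7), some expert wins $\mathcal C_j$ with probability
$$x_jP_j(1)\ge1-(1+Y)A_j/V_j\ge1-\varepsilon(1+\varepsilon)\ge1-2\varepsilon.$$
This proves the first bound.

For the second, on average at least $\beta(\lambda-n)-JY\gamma$ bad novices target $\mathcal O$. By (4), each wins with probability at least $1/(1+\gamma M_0)\ge1/(1+\lambda+\gamma n)$. ∎

**Example 1.** Use (3) with $\tau=0$ and $\beta=0.2$, which is the row of [13, Table 1] with the smallest bounds. Take $J=2$, $a_1=1/2$, $a_2=1$ and $n=1000$. The twins then have value about 225 and costs $0$ and $0.5$. The third system has value about 831 and cost $1.5$. With $\gamma=100$ and $\lambda=10^{10}$, every equilibrium has
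$$\mathsf{Win}^{\mathsf G}_{\mathcal C_1}>0.82,\qquad \mathsf{Win}^{\mathsf B}_{\mathcal O}>0.199.$$
So the closed twin beats the open one. If the third system is removed, then 150,000 hats suffice for the open twin to beat the closed one, under every admissible skill distribution. Appendix C gives the arithmetic.

## 6 General Populations I: Many Closed Systems

**Theorem 1.** *Fix $\beta$ and motivation distributions satisfying (1).*

*(i) Let $J\ge2$. Let $\theta>0$ be such that $H_{\mathsf G}-H_{\mathsf B}$ is larger at $b$ than at $a$ for some $b>a>\theta$; all sufficiently small $\theta$ qualify. Then there are constants $c,\Delta>0$, and markets of arbitrarily large size $N$ with one open and $J$ closed systems, with the following property. In each of these markets, for all sufficiently large $\gamma$ and for $\lambda=cN\gamma/\bar H(\theta\gamma)$, some admissible distribution of ratio $\gamma$ gives*
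$$\mathsf{Win}^{\mathsf B}_{\mathcal O}>\beta-\Delta,\qquad \mathsf{Win}^{\mathsf G}_{\mathcal C}>1-\beta+2\Delta$$
*in every equilibrium, for every closed $\mathcal C$ except the costliest. All these closed systems beat $\mathcal O$, and so*
$$\lambda_*(\gamma)\ge\frac{cN\gamma}{\bar H(\theta\gamma)}.$$

*(ii) Suppose (2) holds and $\theta>\hat z$. Then in every market, for all sufficiently large $\gamma$,*
$$\lambda_*(\gamma)\le\frac{\theta\hat z}{\theta-\hat z}\cdot\frac{N\gamma}{\bar H(\theta\gamma)}.$$

If $h_{\mathsf B}/h_{\mathsf G}$ is strictly increasing and crosses 1 at $z_0$, then (i) applies to every $\theta<z_0$ and (ii) to every $\theta>z_0$. In the family (3), $h_{\mathsf G}/h_{\mathsf B}=\tau+2(1-\tau)e^{-z/2}$. So $z_0=2\ln2$ for every $\tau$, and $1/\bar H(\theta\gamma)=\Theta(e^{\theta\gamma/2})$.

**Corollary 1.** *In the family (3), with any $\beta$ and $\tau$, every market has $\lambda_*(\gamma)\le(2+o(1))^\gamma$. For every $\rho<2$, some market with one open and two closed systems has $\lambda_*(\gamma)>\rho^\gamma$ for all large $\gamma$.*

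*Proof of Theorem 1(i).* The function $D=H_{\mathsf G}-H_{\mathsf B}$ is continuous, vanishes at $0$, and is positive elsewhere. This is why all small $\theta$ qualify. Using the first points after $a$ at which $D$ reaches intermediate levels, choose $a=a_1<\dots<a_J\le b$ with $D(a_1)<\dots<D(a_J)$. Then $\pi(a_j,a_{j+1})<\beta$ for $1\le j<J$.

By continuity, we can fix $\Delta>0$ and $\varepsilon\in(0,1/2)$ so small that:

- the spacing hypothesis of Lemma 2 holds;
- $a_1\ge(1+\varepsilon)^2\theta$;
- the lemma's bound on $\mathsf{Win}^{\mathsf G}_{\mathcal C_j}$ exceeds $1-\beta+2\Delta$ for all $1\le j<J$ and all cutoffs in the stated intervals.

Put $Y=n\varepsilon\min_{j\ge1}p_j/(2j)$, and take any $n$ large enough that $Y\ge1/\varepsilon$. The first condition of (7) then holds. Both $Y$ and the size $N$ of $\mathcal M_n$ are proportional to $n$, so $Y=cN$ for a constant $c$.

Let $\lambda=Y\gamma/\bar H(\theta\gamma)$. The third condition of (7) holds because $Y/(Y+1)\ge1/(1+\varepsilon)$. As $\gamma\to\infty$ we have $\lambda/\gamma\to\infty$. So the second condition eventually holds, and the lemma's bound on $\mathsf{Win}^{\mathsf B}_{\mathcal O}$ tends to $\beta$.

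Both claimed inequalities therefore hold in every equilibrium of the two-level population. They are strict, so Lemma 4 in Appendix A transfers them to an admissible distribution of the same ratio. Observation 1 completes the proof. ∎

For the upper bound, define
$$L_{\mathcal O,\mathcal C}(\delta)=\max\Big\{\frac{V}{k_{\mathcal C}\,\psi(\kappa_{\mathcal C}/\delta)},\ \frac{(1-\beta)V}{\beta\delta V_{\mathcal O}}\Big\}.$$

**Lemma 3.** *Let $\mu$ be admissible, $\delta\in(0,1)$ and $\lambda>L_{\mathcal O,\mathcal C}(\delta)$. Then $\mathcal O$ beats $\mathcal C$ in every equilibrium in which $\mathsf{Win}^{\mathsf B}_{\mathcal C}\ge\beta\,\mathsf{Win}_{\mathcal C}/(1-\delta)$.*

*Proof.* Lemma 1 gives $\mathsf{Win}_{\mathcal C}>1-\delta$, so $\mathsf{Win}^{\mathsf B}_{\mathcal C}>\beta\ge\mathsf{Win}^{\mathsf B}_{\mathcal O}$. It also gives $e^{-m_{\mathcal O}}<\beta\delta/(1-\beta)$. By (5),
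$$\mathsf{Win}^{\mathsf G}_{\mathcal O}>1-\beta-\beta\delta\ge1-\frac\beta{1-\delta}\ge\frac{\mathsf{Win}^{\mathsf G}_{\mathcal C}}{\mathsf{Win}_{\mathcal C}}.$$
This implies the other two comparisons. ∎

*Proof of Theorem 1(ii).* Let $\lambda$ exceed the stated bound. By (6), $\lambda>V/(k_{\mathcal C}\psi(\gamma\hat z))$ for every closed $\mathcal C$. By Lemma 1, every hat targeting $\mathcal C$ has $z>\hat z$. Targets do not depend on ethical type, so (2) gives $\mathsf{Win}^{\mathsf G}_{\mathcal C}\le\chi(1-\beta)\mathsf{Win}^{\mathsf B}_{\mathcal C}/\beta$. This is the hypothesis of Lemma 3 with $\delta=(1-\beta)(1-\chi)$. The numbers $L_{\mathcal O,\mathcal C}(\delta)$ do not depend on $\gamma$, so the stated bound exceeds all of them for large $\gamma$. ∎

**Remark 1** (Which systems are affected). Every hat targeting $\mathcal C$ has $z\ge\kappa_{\mathcal C}$. If $\kappa_{\mathcal C}\ge\hat z$, the last proof gives a threshold for $\mathcal C$ that does not depend on $\gamma$. The next section shows the same for the costliest system. The growth in Theorem 1 thus concerns systems that are cheap to examine relative to their value and that coexist with a costlier one.

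## 7 General Populations II: One Closed System

Define the *gap* $g(z)=1-\bar H(z)/\bar H_{\mathsf B}(z)$, which is continuous and positive for $z>0$. A hat whose motivation exceeds $z$ is bad with probability $\beta/(1-g(z))$. For a closed system $\mathcal C$, write $\kappa=\kappa_{\mathcal C}$ and
$$g_-=\inf_{z\ge\kappa}g(z),\qquad g_+=\sup_{z\ge\kappa}g(z),\qquad \Lambda(u)=\int_\kappa^{\kappa/u}\frac{dz}{z\bar H(z)}.$$
Under (2), $g\ge(1-\beta)(1-\chi)$ beyond $\hat z$, so $g_->0$. In a market with just two systems, put $r=V_{\mathcal O}/V_{\mathcal C}$.

**Theorem 2.** *Assume (1) and (2).*

*(i) In any market, let $\mathcal O$ be open and let $\mathcal C$ have the highest cost. If $\lambda>L_{\mathcal O,\mathcal C}(g_-)$, then $\mathcal O$ beats $\mathcal C$ for every admissible distribution, of any ratio, and in every equilibrium. In particular, $\lambda_*(\infty)<\infty$ when there is only one closed system.*

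*(ii) In a two-system market, suppose that $g_+/H(\kappa)+e^{-\lambda H(\kappa)}\le u<1$ and $\lambda<\Lambda(u)$. Then some admissible distribution gives $\mathsf{Win}^{\mathsf B}_{\mathcal C}<\mathsf{Win}^{\mathsf B}_{\mathcal O}$ in every equilibrium, so $\lambda_*(\infty)\ge\lambda$.*

*(iii) In a two-system market, suppose that $1/\bar H$ is convex and $H(\kappa)\ge1/2$. Then $\lambda_*(\infty)\le\Lambda(g_--\varepsilon)+2r/\varepsilon$ for every $\varepsilon\in(0,g_-)$.*

Convexity of $1/\bar H$ is Myerson's regularity condition [11] in its weak form. The integral $\Lambda$ arises from a strict hierarchy of skills. If on average $x$ stronger hats are already at $\mathcal C$, the next hat wins with probability about $e^{-x}$ and needs motivation about $\kappa e^{x}$ to enter. Part (ii) realizes this hierarchy, and part (iii) shows that no population deters entry much more effectively. The proof is in Appendix B.

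**Corollary 2.** *In the family (3), with two systems of fixed values and $k_{\mathcal C}\to\infty$,*
$$\lambda_*(\infty)=(1+o(1))\,\frac{2d}{(1-d)\kappa}\,e^{\kappa/(2d)}.$$

*Proof.* With $v=e^{z/2}$, the function $1/\bar H=v^2/((1-d)v+d)$ is increasing and convex in $v$, hence convex in $z$. Also $g_+=d$ and $g_-=d(1-e^{-\kappa/2})$. Apply (iii) with $\varepsilon=\kappa^{-2}$. Apply (ii) with $u=d+\kappa^{-2}$ and $\lambda=(1-1/\kappa)\Lambda(u)$. For any $u=d+O(\kappa^{-2})$, the upper limit of integration is $\kappa/d+o(1)$, so $\Lambda(u)$ is asymptotic to the stated expression. ∎

The uniform bound can still be large. Take $\beta=0.2$ and $\tau=0.9$, as in the last row of [13, Table 1], and double the largest cost there to get $\kappa=4$. Then $\lambda_*(\infty)\ge10^8$ (Appendix C).

### 7.1 How far can the tail condition be weakened?

Condition (2) keeps the gap bounded away from zero in the tail. With two systems, [13, Theorem 1] needs it only for the comparison of bad winners. For that comparison, the critical rate of decay is $1/\kappa=V_{\mathcal C}/k_{\mathcal C}$.

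**Theorem 3.** *Consider a two-system market satisfying (1), and fix an admissible distribution of ratio $\gamma$. For all sufficiently large $\lambda$, the following hold in every equilibrium.*

*(i) If $g(z)\ge e^{-cz}$ for all large $z$, where $0<c<1/\kappa$, then $\mathsf{Win}^{\mathsf B}_{\mathcal C}>\mathsf{Win}^{\mathsf B}_{\mathcal O}$.*

*(ii) If $g(z)\le e^{-cz}$ for all large $z$, where $c>\gamma/\kappa$, then $\mathsf{Win}^{\mathsf B}_{\mathcal C}<\mathsf{Win}^{\mathsf B}_{\mathcal O}$.*

Since $\gamma$ may be arbitrarily close to 1, no rate faster than $1/\kappa$ works for all skill distributions. Every rate occurs. For small $\eta>0$, the pair $\bar H_{\mathsf B}(z)=e^{-z/2}$ and $\bar H_{\mathsf G}(z)=e^{-z/2}(1-\eta ze^{-cz})$ has positive densities, satisfies (1), and has $g(z)=(1-\beta)\eta ze^{-cz}$. The proof of Theorem 3 is in Appendix B.

## 8 Discussion and Open Directions

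*Scope.* Nothing here contradicts the theorems of [13]. Under (2), their conclusion eventually holds for each fixed skill distribution. Their value-weighted comparison of all closed systems with all open systems also holds in our examples, because the costliest system absorbs the bad experts. Our lower bounds are worst cases. In Theorem 1(i), the market depends on $\theta$, and the share of experts is chosen for the given $\lambda$. In Example 1, costs are much lower relative to values than in [13, Table 1].

*AI.* Park and Park suggest that AI tools may enlarge the population of hats. Our construction shows that the composition of the newcomers matters. In Lemma 2, with the experts held fixed, a closed system stays safer while the number of novices grows through a range that is exponential in $\gamma$ for the family (3).

*Open directions.* We have found the best base valid for all markets, but not the growth rate of $\lambda_*(\gamma)$ in each given market. It would also be useful to know which observable restrictions on skill distributions bring the threshold down to a polynomial in $\gamma$.

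## 9 Conclusion

With one closed system, the theorem of Park and Park needs a number of hats that is bounded independently of skills. With two or more, and their exponential motivations, the worst case over markets grows exponentially in the skill ratio, with optimal base 2. A system-by-system case against obscurity at realistic population sizes therefore needs further assumptions on skills or on the market.

## Appendix A: Smoothing the Skill Distribution

**Lemma 4.** *Fix $\lambda$, $\gamma>1$, and a market with pairwise distinct costs. Suppose finitely many strict linear inequalities in the numbers $\mathsf{Win}^{\mathsf e}_{\mathcal T}$ hold in every equilibrium for a distribution $\mu$ on $[1/\gamma,1]$. Then they hold in every equilibrium for some admissible distribution of ratio $\gamma$.*

*Proof.* For a vector $A=(A_{\mathcal T})$ of nonnegative slopes, let $q^{\mathsf e}_{\mathcal T}(A)$ be the $H_{\mathsf e}$-probability that $\mathcal T$ maximizes $zA_{\mathcal T}-k_{\mathcal T}$. Costs are distinct, so ties occur at only finitely many $z$. By dominated convergence, $q^{\mathsf e}_{\mathcal T}$ is continuous. Put $q_{\mathcal T}=\beta q^{\mathsf B}_{\mathcal T}+(1-\beta)q^{\mathsf G}_{\mathcal T}$. Equilibria correspond to solutions of
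$$\nu_{\mathcal T}(dw)=\lambda\,q_{\mathcal T}(A(w))\,\mu(dw),$$
where $A(\cdot)$ is computed from $\nu$.

Take admissible $\mu_i$ of ratio $\gamma$ converging weakly to $\mu$. Suppose that each has an equilibrium $\nu^i$ violating one of the inequalities. Along a subsequence, the same inequality is violated and each $\nu^i_{\mathcal T}$ converges weakly to some $\nu_{\mathcal T}$.

The Laplace transform of $W^i_{\mathcal T}$ is $\exp(-\int(1-e^{-tw})\,d\nu^i_{\mathcal T}(w))$, so $W^i_{\mathcal T}$ converges in distribution to $W_{\mathcal T}$. Hence $P^i_{\mathcal T}\to P_{\mathcal T}$ pointwise. The convergence is uniform, because these functions are $\gamma$-Lipschitz. It follows that $q^{\mathsf e}_{\mathcal T}(A^i(\cdot))$ converges uniformly to the continuous function $q^{\mathsf e}_{\mathcal T}(A(\cdot))$. So $\nu$ is an equilibrium for $\mu$.

Finally, $\mathsf{Win}^{\mathsf e}_{\mathcal T}$ is a constant times $\int P_{\mathcal T}\,q^{\mathsf e}_{\mathcal T}(A)\,d\mu$, so it also passes to the limit. The limit equilibrium violates the inequality, a contradiction. ∎

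## Appendix B: Proofs of Theorems 2 and 3

In a two-system market, a hat of weight $w$ targets $\mathcal C$ when its motivation exceeds
$$z^*(w)=\frac{\kappa}{P_{\mathcal C}(w)-rP_{\mathcal O}(w)}\ge\frac{\kappa}{P_{\mathcal C}(w)}\ge\kappa,$$
and targets $\mathcal O$ below this cutoff. We set $z^*=\infty$ if the first denominator is not positive. In particular, $m_{\mathcal O}\ge\lambda H(\kappa)$. Write $m=m_{\mathcal C}$.

**Lemma 5.** *In a two-system equilibrium, suppose that $g(z^*(w))\le\bar g$ at every finite cutoff, where $\bar g\ge0$, and that $e^{-m}>\bar g/H(\kappa)+e^{-\lambda H(\kappa)}$. Then $\mathsf{Win}^{\mathsf B}_{\mathcal C}<\mathsf{Win}^{\mathsf B}_{\mathcal O}$.*

*Proof.* Put $\omega=\bar g/H(\kappa)$, so that $\bar g\le\omega<1$. At each cutoff, finite or not, $(1-\bar g)\bar H_{\mathsf B}(z^*)\le\bar H(z^*)$. Therefore $(1-\bar g)H_{\mathsf B}(z^*)\ge H(z^*)-\bar g\ge(1-\omega)H(z^*)$. Integrating these two inequalities against the winning probabilities gives
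$$\frac{1-\bar g}{\beta}\mathsf{Win}^{\mathsf B}_{\mathcal C}\le1-e^{-m}<1-\omega-e^{-\lambda H(\kappa)}\le(1-\omega)\mathsf{Win}_{\mathcal O}\le\frac{1-\bar g}{\beta}\mathsf{Win}^{\mathsf B}_{\mathcal O}.\qquad∎$$

*Proof of Theorem 2(i).* Suppose $\mathcal C$ is optimal at $(w,z)$. Since it has the highest cost, $A_{\mathcal C}(w)\ge A_{\mathcal T}(w)$ for all $\mathcal T$, so it remains optimal at all larger $z$. Up to a null set, the motivations that target $\mathcal C$ at each weight are thus empty or form a ray starting at or above $\kappa$. Hence
$$\mathsf{Win}^{\mathsf B}_{\mathcal C}\ge\beta\,\mathsf{Win}_{\mathcal C}/(1-g_-), \tag{9}$$
and Lemma 3 applies. ∎

*Proof of Theorem 2(ii).* Let $w=\gamma^{s-1}$ with $s$ uniform on $[0,1]$, where $\gamma$ will be chosen below. Fix an equilibrium. Let $x(s)$ be the mean number of hats at $\mathcal C$ with skill above $s$. This function is $\lambda$-Lipschitz, with $x(0)=m$ and $x(s)=0$ for $s\ge1$.

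Fix $\eta>0$. If a rival of skill above $s+\eta$ is present, a hat of skill $s$ wins with probability at most $\gamma^{-\eta}$. So its winning probability at $\mathcal C$ is at most
$$e^{-x(s+\eta)}+\gamma^{-\eta}\le e^{-x(s)}+\zeta,\qquad\text{where }\zeta=\lambda\eta+\gamma^{-\eta}.$$
Therefore $-x'(s)\le\lambda\bar H\big(\kappa/(e^{-x(s)}+\zeta)\big)$ almost everywhere. Integrating over $s$ gives
$$\int_0^m\frac{dx}{\bar H\big(\kappa/(e^{-x}+\zeta)\big)}\le\lambda.$$
As $\zeta\downarrow0$, the same integral taken over $[0,\ln(1/u)]$ increases to $\Lambda(u)>\lambda$. Choose $\eta$ small and then $\gamma$ large, so that it exceeds $\lambda$. These choices do not depend on the equilibrium, and they force $e^{-m}>u$. Apply Lemma 5 with $\bar g=g_+$. ∎

*Proof of Theorem 2(iii).* Fix an admissible $\mu$ and an equilibrium. Since $H(\kappa)\ge1/2$, we have $\mathsf{Win}_{\mathcal O}\ge\mathsf{Win}_{\mathcal C}$. If $e^{-m}\le g_-$, then (5) and (9) show that $\mathcal O$ beats $\mathcal C$. It remains to bound $\lambda$ when $e^{-m}>g_-$.

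Order the hats at $\mathcal C$ by decreasing weight. Let $p(x)$, for $0\le x\le m$, be the winning probability of a hat with on average $x$ stronger hats at $\mathcal C$. Then $p$ is nonincreasing, with values in $[e^{-m},1]$. A group of hats can win only when one of its members is present, so
$$\int_0^xp(y)\,dy\le1-e^{-x}=\int_0^xe^{-y}\,dy,$$
with equality at $x=m$. For two nonincreasing functions related in this way, the Hardy–Littlewood–Pólya inequality [8] states that $\int_0^m\Phi(p(x))\,dx\le\int_0^m\Phi(e^{-x})\,dx$ for every continuous convex $\Phi$.

Take $\Phi(v)=1/\bar H(\kappa/(v-\varepsilon))$ on $[g_-,1]$. It is convex, being an increasing convex function of a convex function. Let $E=\{w:rP_{\mathcal O}(w)\le\varepsilon\}$. A hat with $w\in E$ targets $\mathcal C$ with probability at least $1/\Phi(P_{\mathcal C}(w))$. Hence
$$\lambda\mu(E)\le\int\Phi(P_{\mathcal C})\,d\nu_{\mathcal C}\le\int_0^m\Phi(e^{-x})\,dx\le\int_{g_-}^1\frac{\Phi(v)}{v-\varepsilon}\,dv\le\Lambda(g_--\varepsilon).$$
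A hat with $w\notin E$ targets $\mathcal O$ with probability at least $1/2$, and then wins it with probability above $\varepsilon/r$. There is at most one winner, so $\lambda(1-\mu(E))\le2r/\varepsilon$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 3.* All limits are as $\lambda\to\infty$ and are uniform over equilibria. By Lemma 1, $m\to\infty$ and $\inf_wz^*(w)\to\infty$. The latter gives $m=o(\lambda)$.

(i) By (4), $P_{\mathcal O}\le\gamma/(\lambda-m)$ and $P_{\mathcal C}\ge1/(1+\gamma m)$. So $P_{\mathcal O}/P_{\mathcal C}\to0$, and $z^*=(1+o(1))\kappa/P_{\mathcal C}$ uniformly in $w$.

Let $\mathbb E$ average over the weight of the winner of $\mathcal C$, given that there is one. This weight has law $P_{\mathcal C}\,d\nu_{\mathcal C}/\mathsf{Win}_{\mathcal C}$, so $\mathbb Ez^*=(1+o(1))\kappa m$. By Jensen's inequality, eventually
$$\mathbb E\,g(z^*)\ge e^{-c\,\mathbb Ez^*}\ge2e^{-m}.$$
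Therefore, once $e^{-m}<1/2$,
$$\mathsf{Win}^{\mathsf B}_{\mathcal C}=\beta\,\mathsf{Win}_{\mathcal C}\,\mathbb E\frac1{1-g(z^*)}\ge\beta(1-e^{-m})(1+2e^{-m})>\beta\ge\mathsf{Win}^{\mathsf B}_{\mathcal O}.$$

(ii) By (4), $z^*\ge\kappa M_{\mathcal C}\ge\kappa m/\gamma$. Eventually, then, $g(z^*)\le\bar g:=e^{-c\kappa m/\gamma}$ at every finite cutoff. Both $\bar g$ and $e^{-\lambda H(\kappa)}$ are $o(e^{-m})$, so Lemma 5 applies. ∎

## Appendix C: Checking the Numerical Claims

*Example 1.* Here $\bar H(z)=0.2e^{-z/2}+0.8e^{-z}$, so $p_1\approx0.22538$ and $p_2\approx0.41561$. Take $Y=2$ and $\varepsilon=0.015$. The spacing hypothesis is immediate, and the three conditions of (7) hold as follows.

- We have $3/(1000p_1)<0.0134$ and $6/(1000p_2)<0.0145$.
- We have $\underline\kappa>0.0018$ and $H(\underline\kappa)>0.0016$, so $\gamma V_0<22{,}600<\varepsilon\lambda H(\underline\kappa)$.
- The argument of $\bar H$ exceeds $32.8$, and $10^{10}\bar H(32.8)<152<200$.

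For these distributions, $\pi(a,b)=1/\big(1+4(e^{-a/2}+e^{-b/2})\big)$. Since $a_1'\le0.5/0.97$ and $a_2'\le1/0.97$, we get $\pi(a_1',a_2')<0.1545$. Thus $\mathsf{Win}^{\mathsf G}_{\mathcal C_1}>0.97\cdot0.8455>0.82$. The bound $\mathsf{Win}^{\mathsf B}_{\mathcal O}>0.199$ is immediate from Lemma 2. By Lemma 4, both hold for some admissible distribution too.

Now remove $\mathcal C_2$. Then $V/k_1<902$, $g_->0.00088$ and $\kappa/g_-<2.51$. By (6), $\psi(2.51)\ge\bar H(4)(1/2.51-1/4)>0.0061$. The second term of $L_{\mathcal O,\mathcal C_1}(g_-)$ is below $10^4$. So $L_{\mathcal O,\mathcal C_1}(g_-)<150{,}000$, and Theorem 2(i) applies.

*The example after Corollary 2.* Here $g_+=0.08$ and $H(4)>0.874$. So $u=0.092$ and $\lambda=10^8$ satisfy the first hypothesis of Theorem 2(ii). Since $\bar H(z)\le e^{-z/2}$ and $\kappa/u>43.4$,
$$\Lambda(u)\ge\frac{2}{43.4}\big(e^{21.7}-e^2\big)>1.2\times10^8,$$
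which gives the second.
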